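# Blind Network Revenue Management Without Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

When demand is known, the optimal policy in network revenue management is a *price table*: the price depends only on the date and the remaining inventory. Policies designed for unknown demand also keep a record of their experiments. We ask whether this record is needed, and show that in a network it typically is not. Suppose that different products consume different bundles of resources, and that prices affect the proportions in which resources are consumed. Then a table fixed before the season is asymptotically optimal. It stores what it learns in the inventory vector. For a finite price menu and a market of size $n$, the relative revenue loss is $O(\sqrt{\log n/n})$ on every compact class of nondegenerate demand functions. This rate is best possible for tables up to the logarithm, even when there are only two candidate demand functions and they are easy to tell apart.

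**Keywords:** Revenue management, network, pricing, learning, Markov policies, memory, asymptotic optimality.

## 1 Introduction

### 1.1 Background and overview of the main contributions

**Background and motivation.** In the network model of Gallego and van Ryzin (1997), dynamic programming produces a table with one price vector for each date and inventory position. Such a table can be audited in advance, and executing it requires only a clock and a stock count.

Besbes and Zeevi (2012) study the same model with an unknown demand function. Their "blind" policies test prices, estimate demand, and optimize against the estimates. These policies are asymptotically optimal, but they are not tables: two histories that lead to the same inventory on the same date may receive different prices.

*Can a blind policy be a table?* There is reason for doubt. The inventory does not say which prices produced the past sales, and it usually does not say which products were sold. It can only decrease, it does so at random, and moving it deliberately costs revenue.

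**Overview of the main contributions.** Call a demand function *steerable* if two prices lead to resource consumption in different proportions. For networks in which no two products use the same bundle, we prove the following.

1. Tables are asymptotically optimal, uniformly and at a polynomial rate, on every compact class of steerable demand functions (Theorem 1).
2. If the underlying linear program also has a stable optimal basis, the relative loss is $O(\sqrt{\log n/n})$, whatever the number of products (Theorem 2). Almost every demand function qualifies when the consumption matrix has rank at least two.
3. No table improves on order $n^{-1/2}$, even on a two-element class where a policy with memory loses $O(\log n/n)$ (Theorem 3).
4. With a continuum of prices and rank at least two, one sequence of tables is asymptotically optimal for every demand function that satisfies the regularity assumption of Besbes and Zeevi (Theorem 4).

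Steerability cannot be dropped (Proposition 1). Thus the multiple dimensions of a network, which make demand harder to estimate, also make it possible to learn without records.

### 1.2 Related literature

For finite menus, Besbes and Zeevi (2012) obtain relative loss $n^{-1/3}$ up to logarithms. Badanidiyuru et al. (2018) and Ferreira et al. (2018) improve the exponent to $1/2$, and Flajolet and Jaillet (2015) obtain logarithmic absolute loss under nondegeneracy conditions. Continuous prices are treated by Chen et al. (2019), Chen and Shi (2023), and Miao and Wang (2025). Simchi-Levi et al. (2019) limit the number of price changes. All of these policies carry statistics in addition to the inventory.

Inventory-based rules appear in the robust single-resource literature; see Ball and Queyranne (2009) and Ma et al. (2021). That work allows adversarial demand and guarantees a constant fraction of optimal revenue. We know of no earlier result giving asymptotic optimality of tables for a nonparametric network demand class.

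Using the environment as memory is an established idea in partially observed control; see Peshkin et al. (1999), and Littman (1994) for the limitations of memoryless policies. Signaling through a controlled state goes back to Witsenhausen (1968), and combining a clock with finite memory in a bandit problem to Cover (1968). Here the seller is given no writable register, so one has to be built from random, irreversible sales. Our feedback rule for binding resources adapts the load-balancing idea of Flajolet and Jaillet (2015). Rapid switching, monotone coupling and comparison of Markov generators are standard tools.

**The remainder of the paper.** Section 2 gives the model. Section 3 treats finite menus, and Section 4 treats a continuum of prices. Complete proofs are in Appendices A–C.

## 2 Problem Formulation

**The model.** There are $d$ products and $\ell$ resources. The consumption matrix $A$ has nonzero columns $a_1,\dots,a_d\in\mathbb Z_+^\ell$. The menu consists of distinct price vectors $p_1,\dots,p_k\in(0,\infty)^d$, with $k\ge2$, and a shut-off price $p_\infty$. We write $\lambda_i=\lambda(p_i)$ and give the shut-off price the index $0$, so that $\lambda_0=0$. For given $M,m>0$, the unknown demand function belongs to

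$$\mathcal L=\{\lambda\in[0,M]^{kd}:\ \max_i p_i\cdot\lambda_i\ge m\}.$$

In a market of size $n$, the inventory is $nx$, where $x>0$, and the season is $[0,n]$. After a change of time units, this is the scaling of Besbes and Zeevi (2012). Sales of product $j$ up to time $t$ equal $N^j(\int_0^t\lambda^j(p(s))\,ds)$, where the $N^j$ are independent unit-rate Poisson processes. Let $Z(t)$ be the vector of resources consumed by time $t$. The remaining inventory is $nx-Z(t)$.

**Price tables.** A *table* is a map $\pi(t,z)$ into the menu, with finitely many changes in $t$ for each $z$. It posts the price $\pi(t,Z(t-))$ and must keep $Z(n)\le nx$. A table may depend on $n$ and on the class of possible demand functions, but not on $\lambda$.

**The benchmark.** Let $J_n^\pi(\lambda)$ be the expected revenue of $\pi$, and $J_n^*(\lambda)$ the optimal expected revenue when $\lambda$ is known. The relative loss is

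$$\mathcal R_n(\pi;\lambda)=1-J_n^\pi(\lambda)/J_n^*(\lambda).$$

A *plan* is a probability vector $\alpha=(\alpha_0,\dots,\alpha_k)$. Put

$$V(\lambda)=\max\Big\{\sum_{i=1}^k\alpha_i\,p_i\cdot\lambda_i:\ \sum_{i=1}^k\alpha_iA\lambda_i\le x,\ \ \alpha\text{ a plan}\Big\}.\tag{1}$$

The expected time shares of any admissible policy are feasible in (1), so $J_n^*\le nV$. Mixing the price of highest revenue rate with $p_\infty$ shows that $V$ is bounded away from zero on $\mathcal L$.

For $B\subseteq\{0,\dots,k\}$ and $E\subseteq\{1,\dots,\ell\}$ with $|B|=|E|+1$, let $G(\lambda)$ be the square matrix with columns $(1,(A\lambda_i)_E)$, $i\in B$. Let $U_{B,E}$ be the set of $\lambda\in\mathcal L$ for which $G(\lambda)$ is invertible and

$$\alpha^*(\lambda)=G(\lambda)^{-1}(1,x_E)$$

is strictly positive and, when extended by zeros, optimal in (1).

**Definition 1.** A demand function is *steerable* if $A\lambda_1,\dots,A\lambda_k$ span a space of dimension at least two. It is *regular* if it is steerable and lies in the interior, relative to $\mathcal L$, of some $U_{B,E}$.

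The sets $U_{B,E}$ cover $\mathcal L$, because (1) has an optimal vertex. They are semialgebraic, so their boundaries are null sets. If $\operatorname{rank}A\ge2$, the non-steerable functions lie in a proper algebraic subset. In that case the regular functions form a relatively open set of full Lebesgue measure.

## 3 Main Results

**Assumption 1.** The columns of $A$ are distinct.

Without this assumption, interchanging the demands for two products with the same column would leave the law of the inventory unchanged under every table, although it could change the optimal price.

### 3.1 The proposed pricing policy

Choose a vector $w$ of positive integers for which the numbers $b_j=w\cdot a_j$ are distinct. Successive powers of a large integer will do. Put $b=\max_jb_j$ and call $W=w\cdot Z$ the *level*.

A table that sells only while $W<y$ brings the level to the *window* $[\![y]\!]=[y,y+b)$. Different windows can therefore represent different pieces of knowledge. The policy below has one tuning parameter, an estimation accuracy $\zeta$. Each step is implemented as a function of the date and the current state.

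**Algorithm 1: $\pi(\zeta)$**

**Step 1. Learning to steer.** Measure the consumption vectors $A\lambda_i$ roughly. Move to a window that identifies the measurements.

**Step 2. Learning demand.** Observe individual sales, identifying each product by the jump in $W$. Encode the running counts in windows. Finish in a window whose *label* $r$ identifies $\lambda$ to within $\zeta$.

**Step 3. Selling.** Assign a moving interval of levels, called a *lane*, to each label and each speed on a grid. In a lane with label $r$, use the pricing rule designed for $r$.

**Step 4. Maintenance.** At fixed dates, compare the level with the center of its lane. Move to a lane with the same label and, if appropriate, a better speed. Periodically halve the mesh of the speed grid. Return to Step 3.

**Intuition.** Stopping and restarting sales can move windows forward in their existing order. The difficulty is to let one window overtake another, because histories that meet in the same state can no longer be told apart. Steerability solves this problem. Two histories can be brought to the same level with different inventory vectors, and then released in either order.

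Lanes are needed because the label must be retained while selling at full speed. The selling speed has to be matched to about $t^{-1/2}$ at time $t$. A speed grid that fine has about $\sqrt t$ points, and each lane needs width about $\sqrt t$ to contain the noise. All the lanes therefore fit into a range of levels of order $t$.

### 3.2 Theoretical analysis

**Theorem 1.** *Let Assumption 1 hold, and let $\mathcal K\subseteq\mathcal L$ be a compact set of steerable demand functions. There are tables $\pi_n$ and an exponent $\beta=\beta(k,d,\ell)>0$ such that*

$$\sup_{\lambda\in\mathcal K}\mathcal R_n(\pi_n;\lambda)=O(n^{-\beta}).$$

**Theorem 2.** *Let Assumption 1 hold, and let $\mathcal K\subseteq\mathcal L$ be a compact set of regular demand functions. There are tables $\pi_n$ such that*

$$\sup_{\lambda\in\mathcal K}\mathcal R_n(\pi_n;\lambda)=O\Big(\sqrt{\frac{\log n}{n}}\Big).$$

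**Proof sketch.** Learning and maintenance take total time $O(\zeta^{-a}\sqrt{n\log n})$ for some constant $a$. Following the estimated optimal plan adds relative loss $O(\zeta)$. Balancing these terms gives Theorem 1.

For Theorem 2, a constant $\zeta$ is enough to identify an optimal basis. Feedback from the binding resources then holds their consumption rates at capacity. This forces the time shares toward the exact optimal plan, which never has to be stored. ∎

**Remark.** Exhaust the regular set by compact sets, and let the set used at size $n$ grow so slowly that the constant in Theorem 2 is at most $\sqrt{\log n}$. When $\operatorname{rank}A\ge2$, this gives a single sequence of tables with loss $O(n^{-1/2}\log n)$ at almost every $\lambda\in\mathcal L$.

### 3.3 Fundamental limits on achievable performance

The next two results hold for every network.

**Theorem 3.** *Let $\lambda,\lambda'\in\mathcal L$ satisfy $\lambda_1=\lambda'_2=y$, where $y>0$ and $Ay<x$ componentwise. Suppose that $p_1$ uniquely maximizes the revenue rate under $\lambda$, and that $p_2$ does so under $\lambda'$. There is $c>0$ such that, for all large $n$ and every table $\pi$,*

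$$\max\{\mathcal R_n(\pi;\lambda),\ \mathcal R_n(\pi;\lambda')\}\ge c\,n^{-1/2}.$$

**Proof sketch.** Under optimal pricing, the inventory has the same law in both markets. A table must separate these laws in order to post different prices. The laws are spread over a distance of order $\sqrt n$, and separating them requires that much time at suboptimal prices. ∎

**Discussion.** If $\operatorname{rank}A\ge2$ and $m$ is small enough, both functions can be chosen regular: at all other prices, take a small demand vector whose image under $A$ is not parallel to $Ay$. The exponent in Theorem 2 is therefore exact on every compact regular class containing such a pair.

A policy with memory can identify the member of this pair in time $O(\log n)$, with error probability $O(1/n)$. The bound in Theorem 3 is thus the cost of retaining information that is cheap to acquire.

**Proposition 1.** *Let $\theta\in\mathbb R_+^d$ be a probability vector. Put $q=\min_ip_i\cdot\theta$ and $\rho=q/\max_ip_i\cdot\theta$. Suppose that $\rho<1$, and that some $\mu\le M$ satisfies $\mu q\ge m$ and $\mu A\theta<x$. Then there are $\lambda,\lambda'\in\mathcal L$, with all demand vectors proportional to $\theta$, such that every sequence of tables satisfies*

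$$\mathcal R_n(\pi_n;\lambda)+\mathcal R_n(\pi_n;\lambda')\ge1-\sqrt\rho-o(1).$$

In particular, having several resources is not enough if prices do not affect the mix of sales.

## 4 Extensions

Now let the feasible prices form a compact convex set $\mathcal D_p\subset(0,\infty)^d$ with nonempty interior. Demand is still bounded by $M$, has maximal revenue rate at least $m$, and vanishes at a known price $p_\infty\in\mathcal D_p$. We impose the regularity condition of Besbes and Zeevi (2012).

**Assumption 2.** The function $\lambda$ is injective and Lipschitz with a given constant. Its image is convex, and $y\mapsto y\cdot\lambda^{-1}(y)$ is concave.

**Theorem 4.** *Let Assumption 1 hold and let $\operatorname{rank}A\ge2$. There is one sequence of tables such that $\mathcal R_n(\pi_n;\lambda)\to0$ for every $\lambda$ satisfying Assumption 2.*

No steerability hypothesis is needed here, because invertibility of demand implies it.

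## 5 Concluding Remarks

In a network with distinct bundles and steerable demand, the date and the inventory carry enough information for asymptotically optimal blind pricing. On regular classes, the best loss exponent for tables is $1/2$.

Our tables establish what is possible and are not meant for implementation. Their constants are very large, and their prices are not monotone in inventory. We have not determined what monotone tables can achieve, or the best exponent in Theorem 1, where optimal bases may be nearly tied.

## A Preliminaries and Proofs for Section 3

**Notation.** Constants $c,C>0$ may change from line to line. They may depend on the model parameters and on $\mathcal K$, but not on $n$, $\zeta$ or $\lambda\in\mathcal K$. The degree of each polynomial bound depends only on $k,d,\ell$. The norm is the maximum norm, and

$$\omega(t)=\sqrt{t\log n}+\log n.$$

Let $\mathcal G$ be the event that

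$$|N^j(t)-N^j(s)-(t-s)|\le C\omega(t-s)\quad\text{for all }j\text{ and }0\le s\le t\le Mn.$$

Chernoff's bound at integer endpoints, together with monotonicity, gives $\mathbb P(\mathcal G^c)=O(n^{-2})$ for large $C$. On $\mathcal G$, under any policy and over any time interval of length $\tau$,

$$\|\text{sales}-\text{integrated demand rate}\|\le C\omega(\tau).\tag{2}$$

**Comment 1 (mixed tables).** A *mixed table* assigns a plan $\alpha(t,z)$ to each state, piecewise constantly in time. Its demand and revenue rates are the corresponding averages. We construct mixed tables for unlimited inventory, and then *truncate* them by shutting off at every state where some product cannot be assembled.

**Lemma 1.** *For each $n$ and each truncated mixed table, there is a table whose expected revenue differs from it by at most $1$ for every $\lambda\in\mathcal L$.*

**Comment 2 (programs).** A *program* is a mixed table on a time interval of fixed length. It shuts off wherever no action is specified. Its *zone* is an interval of levels that contains every state where it sells and every state reached by such a sale. Programs can be run in succession. Programs with disjoint zones can also be run simultaneously. All statements about where a program takes the state are made on $\mathcal G$.

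The following three lemmas, like Lemma 1, are proved in Appendix C. Assumption 1 is in force, and $\mathcal K$ is compact and steerable.

**Lemma 2 (relocation).** *Let $I_1<\dots<I_\nu$ be disjoint intervals of levels, and let $y_1\le\dots\le y_\nu$ be integers with $y_s>\max I_s$. There is a program that takes $I_s$ into $[\![y_s]\!]$ for every $s$. Its zone is $[\min I_1,y_\nu+b)$. If this zone has length $H$, its duration is $O(\nu(H+\log n))$.*

Equal targets are allowed, so relocation can merge adjacent windows.

**Lemma 3 (sorting).** *There is $\zeta_0>0$ with the following property. Take $\nu$ disjoint intervals in $[y-H,y)$, attach a guide $\hat\lambda\in\mathcal K$ to each, and prescribe any order for them. There is a program that takes the intervals into disjoint windows above $y$, arranged in that order, provided that the guide of the interval containing the starting level satisfies*

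$$\max_i\|A\hat\lambda_i-A\lambda_i\|\le\zeta_0.\tag{3}$$

*Its zone lies in $[y-H,\ y+C\nu^3\log n)$, and its duration is $O(\nu H+\nu^4(\log n)^{\ell+1})$.*

Take $\zeta\le1$ small enough that $\|\hat\lambda-\lambda\|\le\zeta$ implies (3). Fix a $\zeta/2$-net $\lambda^{(1)},\dots,\lambda^{(R)}$ in $\mathcal K$, with $R=O(\zeta^{-kd})$. Call the label $r$ *correct* if $\|\lambda^{(r)}-\lambda\|\le\zeta$.

**Lemma 4 (learning).** *There are $R$ disjoint windows, increasing in their label, and a program that starts from $Z=0$ and ends in a window with a correct label with probability $1-O(n^{-2})$. Its duration and the length of its zone are bounded by a polynomial in $1/\zeta$ and $\log n$.*

Fix an integer $\bar v\ge bdM$. A *rule* is a mixed table whose clock starts when the rule is invoked. A rule is *steady* under $\lambda$ if there is a speed $v\in[0,\bar v]$ such that, on $\mathcal G$, following it for a time $t$ from any state gives

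$$|W(t)-W(0)-vt|\le C\omega(t).\tag{4}$$

**Proposition 2.** *For each label $r$, let a rule be given that is steady whenever $r$ is correct, with a common constant in (4). There are constants $C$ and $a=a(k,d,\ell)$ such that the following holds whenever*

$$\Gamma:=C\zeta^{-a}\sqrt{n\log n}\le n.$$

*There are a mixed table and fixed disjoint time intervals in $[0,n]$, called blocks, such that:*

*(i) the time outside the blocks, plus the sum of $\omega(L)$ over the block lengths $L$, is at most $\Gamma$;*

*(ii) with probability $1-O(n^{-2})$, the event $\mathcal G$ occurs and the rule of one correct label is followed throughout every block.*

**Proof.** Run Lemma 4. We work on the event that $\mathcal G$ occurs and the resulting label $r$ is correct. Let $v$ be the speed of its rule.

**Step 1: parameters.** Divide the remaining time into epochs $q=0,1,\dots$. In epoch $q$, put

$$\Delta=\bar v2^{-q},\qquad L=\Lambda4^q,\qquad u=\Delta L=\bar v\Lambda2^q,\qquad\text{where }\Lambda=\lceil C\log n\rceil.$$

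Choose the constant in $\Lambda$ so that the error in (4), increased by $b$, is at most $u/4$ for all $t\le L$.

Choose an integer $K=O(R^3)$ such that, in every epoch, $Ku$ exceeds $8(R+1)u$ plus the room $C(4R)^3\log n$ needed to sort $4R$ intervals. An epoch consists of $3K$ blocks of length $L$, each followed by a break.

The lanes are indexed by a *group* $g\in\{0,\dots,2^q\}$ and a label $r$. We maintain the following invariant at the start of each block:

$$W\in[\![\,y+gD+8ru\,]\!]\quad\text{for some }g\text{ with }|g\Delta-v|\le2\Delta.\tag{5}$$

The offset $y$ and the spacing $D$ are deterministic, and $D=Ku$ at the start of each epoch. One relocation after Lemma 4 establishes (5) with $q=g=0$.

**Step 2: a block.** At time $t$ of the block, lane $(g,r)$ has center

$$y+gD+8ru+g\Delta t.$$

The table applies rule $r$ at all levels within distance $3u$ of this center. Since $D\ge8(R+1)u$, the lanes are disjoint.

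By (4) and (5), the level stays within $2u+u/4$ of the center up to and including any first exit time. Hence it never leaves its lane.

At the end of the block, replace $D$ by $D+u$, so that the centers are again $y+gD+8ru$. The quantity

$$\hat v=g\Delta+\frac{W-(y+gD+8ru)}{L}$$

is a function of the current level, and $|\hat v-v|\le\Delta/4$.

**Step 3: a break.** Pair adjacent groups, using the pairings $(0,1),(2,3),\dots$ and $(-1,0),(1,2),\dots$ at alternate breaks. A group outside $\{0,\dots,2^q\}$ is empty and is never chosen. Within a pair $(g,g+1)$, define the new group $g'$ to be the member whose speed $g'\Delta$ is closest to $\hat v$. This choice splits the lanes of the pair into at most $4R$ intervals.

Sort these intervals by $(g',r)$, using $\lambda^{(r)}$ as the guide and $y+(g+1)D+8(R+1)u$ as the upper endpoint in Lemma 3. By the choice of $K$, the zone lies in $[y+gD,\ y+(g+2)D)$. All pairs can therefore be sorted simultaneously.

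Next, relocate each resulting window to $(y+2D)+g'D+8ru$. For the pair $(g,g+1)$, the zone of this relocation lies in

$$\big[\,y+(g+1)D+8(R+1)u,\ \ y+(g+3)D+8(R+1)u\,\big).$$

These zones are also disjoint, so the relocations run simultaneously. Replace $y$ by $y+2D$.

A move to a neighboring group occurs only if $v$ lies at least $\Delta/4$ from $g\Delta$ in that direction. Thus an error $\delta=|g\Delta-v|$ becomes at most $\max\{\delta,3\Delta/4\}$, and (5) is preserved. If $\delta>\Delta$, the neighbor in the direction of $v$ is offered within two breaks and is chosen. The error is therefore at most $\Delta$ by the end of the epoch.

**Step 4: a new epoch.** After $3K$ blocks we have $D=4Ku$. Within every group simultaneously, relocate the offset $8ru$ to $16ru$. Then replace $(g,\Delta,u,D)$ by $(2g,\Delta/2,2u,D/2)$. This restores both $D=Ku$ and (5).

**Step 5: accounting.** By Lemmas 2 and 3, each break and each change of epoch takes time $O(RKu+R^4(\log n)^{\ell+1})$. Only $O(\log n)$ epochs begin before time $n$. Over these epochs, $u$ grows geometrically and is $O(\sqrt{n\log n})$. Also, $\omega(L)=O(u)$.

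Sum over the $3K$ blocks of each epoch, and add the duration of Lemma 4 and the first relocation. Since every fixed power of $\log n$ is $O(\sqrt n)$, this proves (i). Steps 2–4 prove (ii). ∎

**Proof of Theorem 1.** Let rule $r$ be a constant plan that is optimal in (1) for $\lambda^{(r)}$. It is steady by (2).

Suppose that $r$ is correct. An optimal plan for $\lambda$ becomes feasible for $\lambda^{(r)}$ when its selling shares are divided by $1+C\zeta$. Hence $V(\lambda^{(r)})\ge V(\lambda)-C\zeta$. It follows that, under $\lambda$, rule $r$ has revenue rate at least $V(\lambda)-C\zeta$ and consumption rate at most $x+C\zeta\mathbf 1$.

On the event in Proposition 2, for every $t\le n$,

$$Z(t)\le tx+C(\zeta n+\Gamma)\mathbf 1,\qquad\int_0^t(\text{revenue rate})\,ds\ge tV(\lambda)-C(\zeta n+\Gamma).\tag{6}$$

Since $x>0$, truncation has no effect before time $n-C(\zeta n+\Gamma)$. Expected revenue equals the expected integral of the revenue rate. Lemma 1 therefore gives a table with

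$$J_n^\pi(\lambda)\ge nV(\lambda)\Big(1-C\zeta-C\zeta^{-a}\sqrt{\log n/n}\Big).\tag{7}$$

Take $\zeta=n^{-\beta}$ with $\beta=1/(2a+3)$, and use $J_n^*\le nV$. ∎

**Proof of Theorem 2.** Cover $\mathcal K$ by the relative interiors of finitely many compact sets, each contained in some $U_{B,E}$. On these sets, $G^{-1}$ is bounded and the entries of $\alpha^*$ are bounded away from zero. For small $\zeta$, the $\zeta$-neighborhood in $\mathcal K$ of each net point lies in one of them.

**Step 1: the rule.** Fix a label $r$ and its pair $(B,E)$. Let $h=\lceil C\log n\rceil$. For $e\in E$, define

$$X_e(t)=Z_e(t)-x_et,\qquad\sigma_e=(-1)^{\lfloor X_e/h\rfloor}.$$

Rule $r$ uses the plan supported on $B$ given by

$$\alpha=G(\lambda^{(r)})^{-1}(1,\ x_E+\kappa\sigma).$$

Here $\kappa>0$ is a constant, independent of $\zeta$, small enough that $\alpha\ge0$ for every sign vector $\sigma$. If $r$ is correct, the drift of $X_e$ is $\kappa\sigma_e+O(\zeta)$. Fix $\zeta$ so that the error term is at most $\kappa/2$ in absolute value.

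**Step 2: confinement.** The drift of $X_e$ has magnitude at least $\kappa/2$, and its sign alternates between consecutive bands of width $h$. By (2), crossing a band against its drift in time $\tau$ would require

$$h-C+\kappa\tau/2\le C\omega(\tau).$$

This is impossible when $h/\log n$ is large enough. Hence $|X_e(t)-X_e(0)|\le3h+C$ on $\mathcal G$.

**Step 3: time shares.** Let $T(t)=\int_0^t\alpha\,ds$. By (2) and Step 2,

$$G(\lambda)T(t)=t(1,x_E)+O(\omega(t)),\qquad\text{so}\qquad T(t)=t\alpha^*(\lambda)+O(\omega(t)).$$

This also holds when $E$ is empty. The rule is therefore steady. In time $t$ it consumes at most $tx+O(\omega(t))$, and its integrated revenue rate is $tV(\lambda)+O(\omega(t))$.

Proposition 2 now gives (6) without the term $\zeta n$. Since $\zeta$ is constant, $\Gamma=O(\sqrt{n\log n})$. Truncate and apply Lemma 1 as before. ∎

**Proof of Theorem 3.** Fix a table and put

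$$\delta(t)=\mathbb P_\lambda\{\pi(t,Z(t))\ne p_1\},\qquad\delta'(t)=\mathbb P_{\lambda'}\{\pi(t,Z(t))\ne p_2\}.$$

Let $S_t$ be the transition semigroup of the process that jumps by $a_j$ at the constant rate $y^j$. The total variation distance between a Poisson variable and its unit translate equals the largest atom of that variable. Since $y>0$, every function $f$ with values in $[0,1]$ satisfies

$$|S_tf(z+a_j)-S_tf(z)|\le Ct^{-1/2}.$$

Dynkin's formula applied to $S_{t-s}f(Z(s))$ gives

$$\mathbb E_\lambda f(Z(t))-S_tf(0)=\int_0^t\mathbb E_\lambda\sum_j\big[\lambda^j(\pi(s,Z(s)))-y^j\big]\big[S_{t-s}f(Z(s)+a_j)-S_{t-s}f(Z(s))\big]\,ds.$$

The sum vanishes when the price is $p_1$. The right side is thus at most $C\int_0^t\delta(s)(t-s)^{-1/2}ds$ in absolute value. The same bound holds under $\lambda'$, with $\delta'$ in place of $\delta$.

Take $f(z)=\mathbf 1\{\pi(t,z)=p_1\}$. Its expectation is $1-\delta(t)$ under $\lambda$, and at most $\delta'(t)$ under $\lambda'$. Therefore

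$$1-\delta(t)-\delta'(t)\le C\int_0^t\frac{\delta(s)+\delta'(s)}{\sqrt{t-s}}\,ds.$$

Integrating over $[0,n]$ yields

$$\int_0^n(\delta+\delta')\,dt\ge\frac{n}{1+2C\sqrt n}.\tag{8}$$

Because $Ay<x$, posting $p_1$ until stock runs out earns $n\,p_1\cdot y-O(1)$ under $\lambda$. Every other price has a strictly smaller revenue rate, so

$$J_n^*(\lambda)-J_n^\pi(\lambda)\ge c\int_0^n\delta\,dt-C.$$

The same holds for $\lambda'$ and $\delta'$. Combine these bounds with (8) and $J_n^*=O(n)$. ∎

**Proof of Proposition 1.** At prices with $p_i\cdot\theta=q$, set $\lambda_i=\lambda_i'=\mu\theta$. At the other selling prices, set $\lambda_i=0$ and $\lambda_i'=\sqrt\rho\,\mu\theta$. The optimal revenues are asymptotic to $n\mu q$ and $n\mu q/\sqrt\rho$, respectively.

Generate sales in both markets by thinning one Poisson process of rate $\mu$ with common uniform marks. Let the $s$th product sold be the same in both markets, drawn independently according to $\theta$. When the two sales counts agree, the inventories and prices agree, and a sale under $\lambda$ is also a sale under $\lambda'$. The count under $\lambda$ therefore never exceeds the count under $\lambda'$. Write their final expectations as $n\mu\xi\le n\mu\xi'$.

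The revenue ratio under $\lambda$ is $\xi+o(1)$. Under $\lambda'$, every action satisfies

$$\frac{\text{revenue rate}}{\mu q/\sqrt\rho}+\frac{\text{total sales rate}}{\mu}\le1+\sqrt\rho.$$

The revenue ratio under $\lambda'$ is thus at most $1+\sqrt\rho-\xi'+o(1)$. Adding the two ratios proves the claim. ∎

## B Proofs for Section 4

**Proof of Theorem 4.** Let $\eta(\lambda)$ be the largest area of a parallelogram spanned by $A\lambda(p)$ and $A\lambda(p')$, for $p,p'\in\mathcal D_p$. By invariance of domain, the image of $\lambda$ has nonempty interior. Since $\operatorname{rank}A\ge2$, we have $\eta(\lambda)>0$.

Fix an integer $s\ge1$, and consider the demand functions with $\eta(\lambda)\ge1/s$. Choose a finite price net of mesh at most $1/s$. If the net is fine enough, the restriction of each such function spans an area of at least $1/(2s)$ and has maximal revenue rate at least $m/2$. These two inequalities define a compact steerable class for the finite menu.

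By Jensen's inequality and Assumption 2,

$$J_n^*(\lambda)\le n\max\{p\cdot\lambda(p):A\lambda(p)\le x\}.$$

Use the net point closest to a maximizer for a fraction $1/(1+C/s)$ of the time. This shows that the value of (1) on the net is within $C/s$ of the maximum above, with $C$ independent of $s$. That value is also bounded away from zero.

By (7), there is $n_s$ such that, for every $n\ge n_s$, some table has loss at most $C/s$ for all these demand functions. Take the $n_s$ strictly increasing, and use the table for $s$ when $n_s\le n<n_{s+1}$. Each $\lambda$ satisfying Assumption 2 is covered for all large $s$. ∎

## C Proofs of Auxiliary Results

**Proof of Lemma 1.** The truncated state space is finite. Divide each time interval on which the mixed table is constant into $s$ equal pieces. In each piece and at each state $z$, use the actions successively, for the fractions $\alpha_i(t,z)$ of the piece.

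Let $Q_s,Q$ be the generators of the new and the mixed table, and let $\mu_s,\mu$ be their state distributions. The generators are bounded, and $\int_0^t(Q_s-Q)\to0$ uniformly in $t$ and $\lambda$. Since $\mu$ is Lipschitz in time, integration by parts gives $\int_0^t\mu(Q_s-Q)\to0$ uniformly. The forward equations and Gronwall's inequality then give $\mu_s\to\mu$ uniformly.

The same integration by parts, applied to the revenue rates, shows that expected revenues converge uniformly in $\lambda$. ∎

**Proof of Lemma 2.** To *open* a state means to use the uniform mixture of $p_1,\dots,p_k$ there. By the definition of $\mathcal L$, the total demand rate at an open state is bounded below. By (2), opening the levels in $[z,y)$ for time $C(y-z+\log n)$ takes each of them into $[\![y]\!]$. No other state moves.

Apply this operation to $[\min I_s,y_s)$, for $s=\nu,\dots,1$ in turn. A state that started in a lower interval lies below $\min I_s$. A state that started in a higher interval is already at level $y_s$ or above. Hence each starting interval is moved only in its own turn. ∎

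**Proof of Lemma 3.**

**Step 1: two directions.** By compactness and steerability, every guide has indices $i,i'$ for which $w\cdot A\hat\lambda_i\ge c$, $w\cdot A\hat\lambda_{i'}\ge c$, and the vectors

$$f=\frac{A\hat\lambda_i}{w\cdot A\hat\lambda_i},\qquad f'=\frac{A\hat\lambda_{i'}}{w\cdot A\hat\lambda_{i'}}$$

satisfy $c\le\|f-f'\|\le C$.

Let $P\ge\max\{\log n,2b\}$ be an integer and let $\vartheta\in[0,1]$. Start from a state $z$ with level in $[y_0,y_0+2b)$. Post $p_i$ below level $y_0+\vartheta P$, and $p_{i'}$ from there until level $y_0+P$ is reached.

If (3) holds with $\zeta_0$ small, then by (2) both legs finish in time $O(P)$. A first leg of duration $\tau$ has displacement $\tau A\hat\lambda_i+O(\zeta_0P+\omega(P))$, and its level gain is $\vartheta P+O(1)$. The second leg is analogous. The final state is therefore

$$z+P\big(\vartheta f+(1-\vartheta)f'\big)+O(\zeta_0P+\omega(P)).\tag{9}$$

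**Step 2: a coloring that every guide can use.** Let $F(z)$ be the squared Euclidean distance from $z$ to $\mathbb Z^\ell$. This function is periodic and Lipschitz. On any nondegenerate segment, it is the minimum of finitely many strictly convex quadratics, so it is not constant.

By periodicity and compactness, its oscillation is at least some $c_1>0$ on every segment whose length lies between the bounds on $\|f-f'\|$. Define

$$\chi(z)=\sin\big(2\pi F(z/P)/c_1\big).$$

As $\vartheta$ ranges over $[0,1]$, the value of $\chi$ at the main term of (9) attains both $+1$ and $-1$. The choice of $\vartheta$ needed for either sign depends only on the guide and on $z\bmod P$.

The function $\chi$ is $(C/P)$-Lipschitz. Choose $\zeta_0$ small, and take $P=\lceil C\log n\rceil$ with $C$ large. The actual final state then has the desired sign of $\chi$, and this sign survives any $b$ further sales.

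**Step 3: exchanging neighbors.** Relocate the $\nu$ intervals to consecutive windows above $y$. To exchange $[\![y_0]\!]$ and $[\![y_0+b]\!]$, put $y_1=y_0+P$. First shift all higher windows forward by $P+b$, so that they lie at or above $y_1+3b$.

Partition the states of the two windows by their level and their residue modulo $P$. There are at most $2bP^\ell$ classes. Give each class a time slot of length $O(P)$, in decreasing order of level. In the slot of a class at level $h$, sell only at states of that class and at states with $h<W<y_1$. Use the prices of Step 1, aiming for $\chi>0$ from the lower window and $\chi<0$ from the upper window.

States awaiting their slot have level at most $h$ and are shut off. States already processed have level at least $y_1$ and are also shut off. Both windows are thus taken into $[\![y_1]\!]$, with opposite signs of $\chi$.

Now, for time $O(\log n)$, open the states in $[\![y_1]\!]$ that have $\chi>0$, together with all states in $[\![y_1+b]\!]$. The former lower window moves into $[\![y_1+2b]\!]$. The former upper window stays in $[\![y_1]\!]$. Finally, relocate all windows to consecutive positions above the highest one.

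One exchange advances the windows by $O(P+\nu)$ and takes time $O(\nu(P+\nu)+P^{\ell+1})$. Any order can be reached with at most $\nu^2$ exchanges, which gives the stated bounds. ∎

**Proof of Lemma 4.**

**Step 1: obtaining a guide.** We run one round for each price $p_i$. Suppose that the round starts below level $Y$. Put $\tau=\lceil C\log n\rceil$, and choose $Y'=Y+O(\tau)$ so that, by (2), selling for time $\tau$ cannot reach level $Y'$.

There are at most $Y^\ell$ states $z$ below level $Y$. Process them one at a time, in decreasing order of level, as follows.

- For time $\tau$, post $p_i$ at $z$ and at every state with $w\cdot z<W<Y'$.
- The resulting state $z'$ either equals $z$ or satisfies $w\cdot z<w\cdot z'<Y'$. Process these possibilities in decreasing order of level. For each one, open $z'$ and all states with $w\cdot z'<W<y_{z,z'}$, for long enough to reach $[\![y_{z,z'}]\!]$.

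The targets $y_{z,z'}\ge Y'$ are spaced $b$ apart and decrease in the order in which the pairs $(z,z')$ are processed. As in Lemma 2, no slot disturbs a state that is waiting or has already been processed.

The final window identifies $(z,z')$. It therefore identifies the increment $z'-z$ and, through $z$, the results of all earlier rounds. The duration of the round and the new level bound are polynomial in $Y$ and $\log n$. After $k$ rounds, all costs are polynomial in $\log n$.

For $\tau/\log n$ large enough, (2) puts each $(z'-z)/\tau$ within $\zeta_0/2$ of $A\lambda_i$. Attach to each final window an element of $\mathcal K$ that matches its $k$ measurements to this accuracy, whenever one exists. Windows with no such element do not occur on $\mathcal G$ and are discarded. The guide of the window actually reached satisfies (3).

**Step 2: counting sales.** A *trial* of $p_i$ offers that price for one time unit, stopping at the first sale. We perform $S=\lceil C\zeta^{-2}\log n\rceil$ trials of each price. Between trials, consecutive windows represent the guide together with the $kd$ counts of sales by price and product. The number of such records is polynomial in $1/\zeta$ and $\log n$.

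To perform a trial, process the levels $h$ of these windows in decreasing order. Post $p_i$ at level $h$ alone for one time unit. Then relocate the levels $h,\dots,h+b$ to separate new windows. Place the new windows above all levels that a trial can reach, and below those assigned earlier in this trial. All higher starting levels have already been vacated, so the new window identifies the old record and the jump in $W$. By Assumption 1 and the choice of $w$, the jump identifies the product sold, if there was one.

Sort the new windows by their updated records, using Lemma 3. Then use Lemma 2 to merge windows with equal records and to make the windows consecutive again. Each trial adds a polynomial amount of time and of level, and there are $kS$ trials.

**Step 3: estimation.** Write $s=\sum_j\lambda_i^j$. A trial of $p_i$ sells product $j$ with probability

$$q_j=\lambda_i^j\,\frac{1-e^{-s}}{s},$$

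interpreted by continuity at $s=0$. The inverse map is

$$\lambda_i^j=-q_j\,\frac{\log(1-\bar q)}{\bar q},\qquad\bar q=\sum_jq_j.$$

It is Lipschitz on a neighborhood of the relevant range, because $\bar q\le1-e^{-dM}$.

Trials begin at stopping times, so their outcomes are independent and have these probabilities. To define the outcomes outside $\mathcal G$, use the first trial that occurs in each scheduled round, or an independent copy if none occurs. Hoeffding's inequality now gives an estimate within $\zeta/4$ of $\lambda$ with probability $1-O(n^{-2})$. The net point nearest to this estimate is within $\zeta$ of $\lambda$.

Finally, sort the windows by the label of this net point, and merge those with the same label. ∎
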